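# Depth Costs Bits: A Sharp Entropy Law for Rounding in Integer Discrete Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer discrete flows can compress worse when they are made deeper, and the bias of the straight-through estimator has been the usual suspect. We prove that rounding itself has a cost that grows with depth. A continuous additive flow can be rounded in many equivalent positions relative to the integer grid. If the data have entropy $h$ bits per dimension and the flow sweeps over all coordinates $S$ times, its rate averaged over these positions is at least $\frac12\log_2(4^h+S-1)$. This holds for every source, architecture and base distribution, and only an exponentially small fraction of positions do appreciably better. At high entropy the sharp coefficient of $S$ is $\pi e/6$. We then determine the exact high-resolution cost of rounding for an individual generic flow, with no averaging. It obeys the same law to first order, and straight-through training attains it, so that gradient bias is of smaller order than the cost of rounding.

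## 1 Introduction

A likelihood model on the integers defines a lossless code. Integer discrete flows (IDFs) obtain such a model by rounding the translations of an additive normalizing flow. Hoogeboom et al. (2019) observed that IDFs can deteriorate with depth and suggested gradient bias as the cause. Van den Berg et al. (2021) examined the suspected weaknesses of this model class. They proved that IDFs can factorize every finitely supported distribution. Experimentally, they found that less biased estimators do not help and that the deterioration depends on the architecture. This leaves open what rounding costs, and whether better training can avoid the cost.

In this paper we answer these questions with the law
$$4^{\text{bits per dimension}}\ \ge\ 4^{\text{entropy per dimension}}+(\text{number of sweeps})-1 .$$
No such law can hold at every parameter value, since a deep flow can switch its layers off. We first prove it on average, and with exponential concentration, over the equivalent roundings of any continuous flow (Theorem 2). This result holds at every depth and bit depth, and we identify its optimal high-entropy constant. We then consider individual flows, including convolutional ones, as the bit depth grows (Theorem 5). For generic parameters we compute the cost of rounding exactly and show that straight-through training loses nothing further at leading order.

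## 2 Related work

**Integer transforms:** Rounded coupling layers are nonlinear versions of integer lifting steps (Calderbank et al., 1998). For linear transforms, Goyal (2000) showed that the cost of rounding vanishes at high resolution. Reichel et al. (2001) modeled rounding as additive noise, and Mary & Slock (2003) studied the excess rate for Gaussian sources. Our lower bound allows arbitrary sources and nonlinear layers, including layers designed to suppress this noise.

**Dither and straight-through gradients:** Subtractive dither turns rounding errors into independent uniform noise (Schuchman, 1964). Agustsson & Theis (2020) used this for unbiased training of lossy codecs, and van den Berg et al. (2021) proposed it as a direction for IDFs. Lemma 1 applies that argument layer by layer. Recent analyses of the straight-through estimator, such as arXiv:2612.41547 and arXiv:2612.38260, concern networks with quantized weights or activations rather than invertible codes.

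**Entropy inequalities:** Our starting point is the entropy power inequality (Stam, 1959). One part of Lemma 3 follows its derivation from the sharp Young inequality (Lieb, 1978). The other part borrows time reversal from Föllmer (1985) and monotone transport from Cordero-Erausquin (2002). Obtaining concentration by conditioning on an exceptional set goes back to Marton (1986).

**Roundoff in dynamical systems:** Vladimirov & Diamond (2002) justified a white-noise model of roundoff for smooth nonresonant systems. Lemma 6 is a version of their result for coupling layers, which we prove in the form we need.

## 3 Background: integer discrete flows

Layer $k\in\{1,\dots,L\}$ updates a set of coordinates $b_k\subseteq\{1,\dots,d\}$. Its translation $t_k:\mathbb R^d\to\mathbb R^{b_k}\subseteq\mathbb R^d$ depends only on the coordinates outside $b_k$. Given a base density $q$, the continuous flow computes
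$$z^0=x,\qquad z^k=z^{k-1}+t_k(z^{k-1})$$
and assigns density $q(z^L)$ to $x$. The IDF starts from $y^0=x\in\mathbb Z^d$ and computes
$$y^k=y^{k-1}+\lfloor t_k(y^{k-1})\rceil,\qquad \lfloor v\rceil=\lfloor v+\tfrac12\rfloor .$$
It assigns mass $\bar q(y^L)$ to $x$, where $\bar q(y)$ is the integral of $q$ over the unit cube centered at $y$. The function $\bar q$ is itself a probability density. We do not require $q$ to be factorized.

The flow performs $m=\sum_k|b_k|$ scalar roundings. A *sweep* is a block of consecutive layers that updates every coordinate at least once. We write $S$ for the number of disjoint sweeps. With alternating splits, $S=\lfloor L/2\rfloor$.

Throughout, $H$ denotes discrete or differential entropy in nats, and $h$ is the entropy of the discrete data in bits per dimension.

## 4 What does the straight-through estimator optimize?

Choose offsets $u_k\in\mathbb R^{b_k}$, put $s_k=u_1+\dots+u_k$, and define
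$$t_k^u(y)=t_k(y-s_{k-1})+u_k,\qquad q^u(y)=q(y-s_L).$$
The continuous model does not depend on $u$, but its rounded version does. Let $\mathrm{bpd}(u)$ be the expected codelength of this IDF in bits per dimension. It has period one in every offset, so we take $u$ uniform on $[0,1)^m$.

For fully connected networks, changing $u$ only changes biases and the location of the base distribution. For convolutional networks it requires one offset per position, which amounts to subtractive dither.

For the IDF with offsets $u$, the shifted states $z^k=y^k-s_k$ satisfy
$$z^k=z^{k-1}+t_k(z^{k-1})+r_k,\qquad r_k=\lfloor t_k(z^{k-1})+u_k\rceil-t_k(z^{k-1})-u_k. \tag{1}$$
The codelength $-\ln\bar q(z^L)$ is therefore a function $\ell(x,r;\theta)$ of the input, the rounding errors and the parameters $\theta$ of $t_1,\dots,t_L,q$.

**Lemma 1.** *For every $x$, the map $u\mapsto r$ is a measure-preserving bijection from $[0,1)^m$ to $(-\frac12,\frac12]^m$. If the data have finite support and $\ell$ is continuously differentiable, the straight-through gradient averaged over the data and $u$ is exactly the gradient of the averaged codelength. The straight-through derivative with respect to $u$ is zero.*

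*Proof.* Given $x,u_1,\dots,u_{k-1}$, the map $u_k\mapsto r_k$ is a reflection and a translation modulo one. This proves the first claim. The straight-through estimator differentiates $\ell(x,r;\theta)$ with $r$ held fixed. Since $r$ is uniform for every $\theta$, this derivative commutes with averaging. Finally, $\ell$ does not depend on $u$ once $r$ is fixed. ∎

On average over offsets there is thus no gradient bias. The remaining question is how small the averaged objective can be.

## 5 Can a deep integer discrete flow reach the entropy?

Consider Gaussian data with a large variance and translations close to zero. By (1), each update adds variance $1/12$ to a coordinate. For a Gaussian, $4^{\mathrm{bpd}}$ is $2\pi e$ times the variance, so it grows by $\pi e/6$ per sweep.

A learned flow could try to avoid this growth by stretching the coordinates it is about to round, or by correcting earlier errors. Our main result shows that such strategies cannot succeed.

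**Theorem 2.** *Let the data have finite support in $\mathbb Z^d$ and entropy $h$ bits per dimension. Consider any flow with $S\ge1$ sweeps, any base density, and measurable translations that are bounded on bounded sets. Suppose that either $c=1$, or $0<c<\pi e/6$ and $h\ge h_0(c)$, where $h_0$ depends only on $c$. Then*
$$\mathbb E_u\,\mathrm{bpd}(u)\ \ge\ \tfrac12\log_2\!\big(4^h+c(S-1)\big). \tag{2}$$
*Moreover, for all $0<\beta<1$ and $\delta>0$,*
$$\Pr_u\Big[\mathrm{bpd}(u)\le\tfrac12\log_2\!\big(4^h+(1-\beta)c(S-1)\big)-\delta\Big]\ \le\ 2^{-\beta\delta d}. \tag{3}$$
*The constant $\pi e/6$ is optimal. There is an absolute constant $C$ such that, for all $d,S$ and arbitrarily large $h$, some source and flow satisfy*
$$\mathbb E_u\,\mathrm{bpd}(u)\le\tfrac12\log_2\!\big(4^h+\tfrac{\pi e}{6}S+C\big).$$

The proof, in Appendix A, follows the entropy of the hidden state. The chain rule prevents the flow from protecting all coordinates during one sweep. To obtain (3) we condition on unusually good offsets, which makes the rounding errors depend on the state. We therefore need an entropy power inequality that tolerates dependence.

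**Lemma 3.** *Let $0<\beta<1$ and $\kappa=(1-\beta)c$. Suppose that either $c=1$ and $N>0$, or $0<c<\pi e/6$ and $N\ge N_0(c)$. There is $\lambda\in[0,1]$, depending only on $\beta,c,N$, such that*
$$H(Y+R)-\tfrac12\ln(N+\kappa)\ \ge\ \lambda\big(H(Y)-\tfrac12\ln N\big)+\frac{H(R\mid Y)}{\beta}$$
*for every pair of real random variables with $|R|\le\frac12$ and a bounded joint density of bounded support.*

The last term vanishes exactly when $R$ is uniform and independent of $Y$. See Appendix B for the proof. Theorem 2 has several direct consequences.

**Useful depth is limited by entropy:** An average rate within $\varepsilon$ of $h$ requires $S\le1+(4^\varepsilon-1)4^h$. At $h=3.2$, eight sweeps cost at least $0.057$ bits per dimension and 24 sweeps cost at least $0.17$. On 1-bit data, four sweeps already cost $0.40$.

**Training after fixing the offsets does not remove the cost on large images:** If all weights are described by $P$ bits, a union bound shows that (3) holds for the best choice of weights, with right-hand side $2^{P-\beta\delta d}$. For a fixed convolutional architecture with dither, $P$ does not grow with $d$. The bound then applies to the global optimum, whatever estimator is used.

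**Depth requires precision:** Suppose that $j$ uniform low-order bits are appended to each coordinate and their cost is refunded, as in bits-back coding (Ho et al., 2019). Applying (2) with entropy $h+j$ bounds the net rate below by $\frac12\log_2(4^h+4^{-j}(S-1))$. Bounded redundancy at fixed $h$ needs $j\ge\frac12\log_2S-O(1)$.

## 6 Is gradient bias or rounding to blame?

We now remove the random offsets and study ordinary IDFs as the bit depth grows. Let $X$ have a positive continuous density $p$ on $\mathbb R^d$, and let $X_\Delta$ be its rounding to $\Delta\mathbb Z^d$. The flow rounds to the same grid and integrates $q$ over cubes of side $\Delta$.

Write $\mathcal K_\Delta(\theta)$ for the KL divergence from the law of $X_\Delta$ to the IDF. This is the redundancy in nats. Let $g_\Delta(\theta)$ be the expected straight-through gradient. The continuous model has density $p_\theta$ and loss $\mathcal K(\theta)=\mathrm{KL}(p\|p_\theta)$.

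We assume that $t_k$ and $\ln q$ are $C^3$ in $(z,\theta)$, with $\theta$ ranging over a Euclidean space. Locally uniformly in $\theta$, we assume that:

- their derivatives of order at most three grow at most polynomially in $z$;
- their first derivatives in $z$ are bounded;
- every moment of $q$ is bounded.

Swish networks and mixtures of logistics satisfy these conditions.

Let $\Phi(x)=(t_1(z^0),\dots,t_L(z^{L-1}))\in\mathbb R^m$ list the translations along the continuous trajectory of $x$. We call $\theta$ *nonresonant* if, for every nonzero $\xi\in\mathbb Z^m$,
$$\nabla(\xi\cdot\Phi)(x)\notin\mathbb Z^d\quad\text{for almost every }x .$$
A layer that is switched off is resonant, and so are two layers that cancel. Under the rezero parameterization used by van den Berg et al. (2021), resonance is exceptional. Weight sharing is allowed in the following lemma.

**Lemma 4.** *Let $t_k=\alpha_k\tau_k$, where each $\tau_k$ is real analytic and no nonzero integer combination of its $|b_k|$ outputs is constant. Then the flow is nonresonant for almost every $\alpha\in\mathbb R^L$.*

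*Proof.* Fix $\xi\ne0$ and $n\in\mathbb Z^d$, and choose $k$ with $\xi_k\neq0$. The function $\nabla(\xi\cdot\Phi)-n$ is analytic in $(x,\alpha)$. When only $\alpha_k$ is nonzero it equals $\alpha_k\nabla(\xi_k\cdot\tau_k)(x)-n$, which is not identically zero. Its zero set is therefore null. Take the union over $\xi,n$ and apply Fubini's theorem. ∎

Let $p_k$ be the density of $z^k$ when $x\sim p_\theta$, and define
$$J(\theta)=\sum_{k=1}^L\int p_k\,|\nabla_{b_k}\ln p_k|^2 .$$

**Theorem 5.** *Let $\theta$ be nonresonant and let $\Delta\to0$.*

*(i) For every choice of parameters $\theta_\Delta\to\theta$,*
$$\liminf\frac{\mathcal K_\Delta(\theta_\Delta)}{\Delta^2}\ \ge\ \frac{J(\theta)}{24}\ \ge\ \frac{\pi e}{12}\,S\,d\,e^{-2H(p_\theta)/d}.$$

*(ii) If $p=p_\theta$ and $\theta_\Delta\to\theta$, then $g_\Delta(\theta_\Delta)=\nabla\mathcal K(\theta_\Delta)+o(\Delta)$.*

*(iii) Let $p=p_\theta$. Suppose that gradient descent on $\mathcal K$ with step size $\eta$ converges from $\theta^0$ to $\theta$. Suppose also that, near $\theta$, one descent step contracts the distance to $\Theta^*=\{\theta':p_{\theta'}=p\}$ by a factor $\rho<1$. Then $\lceil\ln^2\Delta\rceil$ steps from $\theta^0$, using $g_\Delta$ in place of $\nabla\mathcal K$, produce parameters $\theta_\Delta\to\theta$ with*
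$$\mathcal K_\Delta(\theta_\Delta)=\frac{\Delta^2}{24}J(\theta)+o(\Delta^2).$$

The proof is in Appendix C. The contraction hypothesis holds for small step sizes when $\Theta^*$ is locally a smooth manifold and the Hessian is positive definite in its normal directions.

For $p=p_\theta$ we have $H(X_\Delta)=H(p)-d\ln\Delta+o(1)$. Part (i) then gives a redundancy of at least $(1-o(1))\frac{\pi e}{12}S\,4^{-h}$ nats per dimension, which is the first-order term of $\frac12\ln(1+\frac{\pi e}{6}S4^{-h})$. Parts (i) and (iii) together show that no optimizer approaching the same fit improves on straight-through training at leading order.

## 7 Conclusion

Rounding produces entropy at a rate that is bounded below independently of the architecture. Averaged over equivalent roundings, the straight-through estimator is unbiased, but its objective is at least $\frac12\log_2(4^h+S-1)$. For individual generic flows at high resolution, the same cost appears and dominates gradient bias.

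Theorem 2 concerns random offsets, and Theorem 5 keeps the depth fixed. We have not treated an individual flow without offsets at depth comparable to $4^h$. Nor do we claim that rounding explains every observed loss with depth, since overfitting also occurs. The results suggest two directions for model design: carrying extra precision, and using deliberately resonant layers whose rounding errors vanish or cancel.

# Supplementary material

## A Entropy growth under rounding

*Proof of Theorem 2.* Let $G\subseteq[0,1)^m$ have volume $|G|>0$. Draw $u$ uniformly from $G$, independently of the data $X$.

Split the layers of (1) into $m$ steps that each update one coordinate. This is possible because $t_k$ does not read the coordinates in $b_k$. Denote the states by $Z^0=X,Z^1,\dots,Z^m$ and the scalar errors by $R_1,\dots,R_m$. By Lemma 1, the error vector given $X$ is uniform on a set of volume $|G|$. Hence
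$$D_j:=-H(R_j\mid X,R_1,\dots,R_{j-1})\ge0,\qquad \sum_jD_j=\ln\frac1{|G|}.$$

We define $H(Z^j)$ using Lebesgue measure on the coordinates already updated and counting measure on the others. Under independent uniform errors, $Z^j$ and $(Z^{j-1},R_j)$ have densities at most one. Under the present law their densities are at most $1/|G|$. Their supports are bounded, so all entropies below are finite.

**One step.** At step $j$, write $Z^{j-1}=(Y,W)$, where $Y$ is the coordinate being updated. The translation is a function of $W$, so
$$H(Z^j)-H(Z^{j-1})=H(Y+R_j\mid W)-H(Y\mid W).$$
If $Y$ is still an integer, the sum $Y+R_j$ determines both summands and this difference equals $H(R_j\mid Y,W)$. Otherwise it equals $H(R_j\mid Y,W)-H(R_j\mid Y+R_j,W)$, and the subtracted entropy is nonpositive. Since $(Y,W)$ is a function of $X,R_1,\dots,R_{j-1}$, in both cases
$$H(Z^j)-H(Z^{j-1})\ge H(R_j\mid Y,W)\ge-D_j. \tag{4}$$

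**One sweep.** Consider a sweep after the first, starting at $Z$ and ending at $Z'$. List the coordinates as $i_1,\dots,i_d$ in order of their first update in this sweep. When $i_a$ is first updated, the coordinates $i_a,\dots,i_d$ still have their values from $Z$. At this step,
$$H(Y\mid W)\le H(Z_{i_a}\mid Z_{i_{a+1}},\dots,Z_{i_d}). \tag{5}$$
The right-hand sides sum to $H(Z)$.

At each of these $d$ steps, apply Lemma 3 conditionally on $W$ and average. The entropy increases by at least
$$\tfrac12\ln\frac{N+\kappa}{N}-(1-\lambda)\big(H(Y\mid W)-\tfrac12\ln N\big)-\frac{D_j}{\beta}.$$
Use (4) for the other steps. Summing and applying (5) gives
$$H(Z')-\tfrac d2\ln(N+\kappa)\ \ge\ \lambda\big(H(Z)-\tfrac d2\ln N\big)-\frac1\beta\sum_{j\text{ in the sweep}}D_j. \tag{6}$$

**The whole flow.** We may enlarge the sweeps so that they partition the layers. Initially $H(X)=\frac d2\ln4^h$. Apply (4) throughout the first sweep. Then apply (6) with $N=4^h,\,4^h+\kappa,\dots$, taking $h_0(c)=\log_4N_0(c)$. Since every $\lambda$ lies in $[0,1]$, induction yields
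$$H(Z^m)\ge\tfrac d2\ln\big(4^h+\kappa(S-1)\big)-\frac1\beta\ln\frac1{|G|}.$$
Because $\bar q$ is a density, $\mathbb E[-\ln\bar q(Z^m)]\ge H(Z^m)$. Thus
$$\mathbb E[\mathrm{bpd}(u)\mid u\in G]\ge\tfrac12\log_2\big(4^h+\kappa(S-1)\big)-\frac1{\beta d}\log_2\frac1{|G|}.$$
Taking $G$ to be the whole cube and letting $\beta\to0$ proves (2). Taking $G$ to be the event in (3), if it has positive volume, proves (3).

**Sharpness.** Let the coordinates of $X$ be independent copies of $\lfloor V\rceil$, where $V$ has the centered Gaussian density $\gamma_\sigma$ with standard deviation $\sigma\ge1$. Averaging a density over unit intervals cannot decrease its entropy, so $4^h\ge2\pi e\sigma^2$. Gaussian integration by parts gives
$$\mathbb E\big[V(\lfloor V\rceil-V)\big]=\sigma^2\Big(\sum_{n\in\mathbb Z}\gamma_\sigma(n+\tfrac12)-1\Big),$$
which is uniformly bounded by Poisson summation. Hence $\operatorname{Var}X_1\le\sigma^2+O(1)$.

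Take zero translations and update each coordinate exactly $S$ times. Let $q$ be centered Gaussian with coordinate variance $v=\operatorname{Var}X_1+(S+1)/12$. For an independent $U$ uniform on the centered unit cube, Jensen's inequality gives
$$\mathbb E[-\ln\bar q(Z^m)]\le\mathbb E[-\ln q(Z^m+U)]=\tfrac d2\ln(2\pi ev).$$
Finally, $2\pi ev\le4^h+\frac{\pi e}6S+O(1)$. ∎

## B An entropy power inequality for dependent rounding errors

*Proof of Lemma 3 for $c=1$.* We use the following theorem (Brascamp & Lieb, 1976; entropy form by Carlen & Cordero-Erausquin, 2009). For positive $c_1,c_2,c_3$, the infimum of
$$c_1H(Y)+c_2H(R)+c_3H(Y+R)-H(Y,R)$$
over pairs with finite variances and entropies equals its infimum over Gaussian pairs.

Put $\lambda=N/(N+\kappa)$. We claim that all such pairs satisfy
$$H(Y+R)+\frac{I(Y;R)}\beta\ge\tfrac12\ln(N+\kappa)+\lambda\big(H(Y)-\tfrac12\ln N\big)+(1-\lambda)H(R). \tag{7}$$
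The theorem, with coefficients $1-\beta\lambda$, $1-\beta(1-\lambda)$ and $\beta$, reduces this to Gaussian pairs.

For a Gaussian pair, write $e^{2I(Y;R)}=1+k$, $\operatorname{Var}Y=(1+k)a^2$ and $\operatorname{Var}R=b^2$ with $a,b>0$. With $w=b-a\sqrt k$, we have $\operatorname{Var}(Y+R)\ge a^2+w^2$. Cauchy–Schwarz gives $b^2\le a^2k/\beta+w^2/(1-\beta)$. Therefore
$$\operatorname{Var}Y+(1-\beta)\operatorname{Var}R\le(1+k/\beta)a^2+w^2\le(1+k)^{1/\beta}\operatorname{Var}(Y+R).$$
The left side of (7) is thus at least $\frac12\ln(e^{2H(Y)}+\kappa e^{2H(R)})$. The weighted arithmetic–geometric mean inequality gives (7).

Now substitute $I(Y;R)=H(R)-H(R\mid Y)$ in (7). If $|R|\le\frac12$, then $(1-\lambda-1/\beta)H(R)\ge0$. Dropping this term proves the lemma. ∎

*Proof of Lemma 3 for $c<\pi e/6$.* Put $D=-H(R\mid Y)$ and $D'=-H(R\mid Y+R)$. These are the mean KL divergences of the two conditional laws of $R$ from the uniform law. They satisfy $H(Y+R)-H(Y)=D'-D$.

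We first show that there is $\zeta=\zeta(c)>0$ such that
$$D+D'\le\zeta\quad\Longrightarrow\quad\big(\sqrt D+\sqrt{D'}\big)^2\ge\tfrac c2e^{-2H(Y)}. \tag{8}$$
Fix $\varepsilon>0$ with $e^{-12\varepsilon}\pi e/6\ge c$.

**Step 1: a slowly varying density.** Let $\nu$ be the density of $Y$. Run a Markov chain from $Y$ that alternates two moves. The first adds an error drawn from the law of $R$ given $Y$. The second subtracts an error drawn from the law of $R$ given $Y+R$. In each move, the conditioning variable is set to the current state.

After $2n$ moves the state again has density $\nu$. The increments have mean divergence $n(D+D')$ from independent uniforms. If $f$ is the density of a sum of $2n$ centered uniforms, data processing gives
$$\mathrm{KL}(\nu\|\nu*f)\le n(D+D').$$

Define $\hat f(y)=\sup_xf(x)e^{-\varepsilon|x-y|}$. Then $\hat f\ge f$, the function $\ln\hat f$ is $\varepsilon$-Lipschitz, and
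$$\hat f(y)\le f(y)+\int|f'(v)|e^{-\varepsilon|v-y|}\,dv .$$
Since $f$ is symmetric and unimodal, $\int\hat f\le1+4f(0)/\varepsilon$. Choose $n=n(\varepsilon)$ so that this is at most $e^\varepsilon$, and set $\tilde\nu=\nu*\hat f/\int\hat f$. Then $\ln\tilde\nu$ is $\varepsilon$-Lipschitz. For $\zeta\le\varepsilon/n$,
$$\mathbb E\ln\tilde\nu(Y)\ge-H(Y)-2\varepsilon. \tag{9}$$

**Step 2: transport to a Gaussian.** Let $\varphi$ be the increasing map that carries $\tilde\nu$ to the standard Gaussian. It satisfies $\varphi'=\sqrt{2\pi}\,\tilde\nu\,e^{\varphi^2/2}$. Where $\varphi(y)>0$, the Gaussian tail bound gives
$$\frac{\tilde\nu(y)}\varepsilon\le\int_y^\infty\tilde\nu\le\frac{e^{-\varphi(y)^2/2}}{\sqrt{2\pi}\,\varphi(y)}.$$
Together with the same argument on the left tail, this shows $|\varphi\varphi'|\le\varepsilon$. Both $\varphi^2$ and $\ln\varphi'$ are therefore $2\varepsilon$-Lipschitz.

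Put $a=(\mathbb E\varphi(Y)^2+\varepsilon)^{1/2}$, so that also $\mathbb E\varphi(Y+R)^2\le a^2$. We estimate
$$Q=\mathbb E\big[R\,(\varphi(Y+R)-\varphi(Y))\big]$$
from both sides.

**Step 3: the upper bound.** A centered uniform variable satisfies $\mathbb Ee^{sU}\le e^{s^2/24}$. By the variational formula for KL divergence, a law at divergence $\delta$ from uniform has mean at most $\sqrt{\delta/6}$ in absolute value. Apply this conditionally on $Y$ and on $Y+R$. Cauchy–Schwarz gives
$$Q\le a\big(\sqrt D+\sqrt{D'}\big)/\sqrt6 .$$

**Step 4: the lower bound.** Let $v(y)=\mathbb E[R^2\mid Y=y]$ and $\delta(y)=-H(R\mid Y=y)$. By Pinsker's inequality there is $\delta_0=\delta_0(\varepsilon)>0$ such that $\delta(y)\le\delta_0$ implies $\ln(12v(y))\ge-\varepsilon$. The Gaussian maximum entropy bound always gives $\ln(12v(y))\ge-1-2\delta(y)$. For small enough $\zeta$, therefore,
$$\mathbb E\ln(12v(Y))\ge-\varepsilon-D/\delta_0-2D\ge-2\varepsilon .$$
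Using Jensen's inequality, (9) and $e^{a^2/2}\ge a\sqrt e$, we obtain
$$Q\ge e^{-\varepsilon}\,\mathbb E[v(Y)\varphi'(Y)]\ge e^{-\varepsilon}\exp\mathbb E\ln\big(v(Y)\varphi'(Y)\big)\ge e^{-6\varepsilon}\frac{\sqrt{2\pi e}}{12}\,a\,e^{-H(Y)}.$$
Comparing the two bounds on $Q$ proves (8).

**Step 5: linearization.** Choose $N_0\ge\max(1,2c)$ such that $c(1+\ln N)/N\le\zeta$ for all $N\ge N_0$. We claim that
$$\frac D\beta+\frac{D'}{1-\beta}\ge\frac c{2N}\big(1+\ln N-2H(Y)\big). \tag{10}$$
If $D+D'\le\zeta$, this follows from Cauchy–Schwarz, (8) and $e^s\ge1+s$. Otherwise use $H(Y)\ge H(Y\mid Y+R)=-D'$. The right side is then at most $\zeta/2+D'/2\le D+D'$, so (10) holds again.

Multiplying (10) by $1-\beta$ and rearranging gives
$$H(Y+R)+\frac D\beta\ge\tfrac12\ln N+\frac\kappa{2N}+\Big(1-\frac\kappa N\Big)\big(H(Y)-\tfrac12\ln N\big).$$
Since $\ln N+\kappa/N\ge\ln(N+\kappa)$, the lemma holds with $\lambda=1-\kappa/N$. ∎

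## C Individual flows at high resolution

### C.1 Equidistribution of rounding errors

Fix a sequence $\Delta\to0$ and parameters $\theta_\Delta\to\theta$, with $\theta$ nonresonant. For a grid point $x$, let $r(x)\in[-\frac12,\frac12]^m$ be its rounding errors in units of $\Delta$. Tile the grid by cubes of $M^d$ points. Let $B_\Delta(x)$ be the tile containing the grid point nearest to $x$.

**Lemma 6.** *For almost every $x$ and every continuous $\psi$ on $[-\frac12,\frac12]^m$,*
$$\lim_{M\to\infty}\limsup_{\Delta\to0}\Big|M^{-d}\sum_{x'\in B_\Delta(x)}\psi(r(x'))-\int\psi\Big|=0 .$$

*Proof.* Let $A_k$ be the Jacobian of $t_k$ along the continuous trajectory of $x$ at parameter $\theta$. Write the points of the tile as $x_0+\Delta n$, with $n\in\{0,\dots,M-1\}^d$. Let $\Delta w_k$, where $w_k\in\mathbb Z^{b_k}$, be the difference between the rounded translations applied to $x_0+\Delta n$ and to $x_0$ at layer $k$.

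For fixed $M$, induction on $k$ and Taylor expansion show that the $w_k$ are bounded and
$$r_k(x_0+\Delta n)-r_k(x_0)=w_k-A_k\Big(n+\sum_{j<k}w_j\Big)+o(1).$$
Stack the $A_k$ into a matrix $A$ and define $(Tw)_k=w_k-A_k\sum_{j<k}w_j$. The matrix $T$ is triangular with unit diagonal, so the unit cube is a fundamental domain for $T\mathbb Z^m$. On the torus $\mathbb R^m/T\mathbb Z^m$,
$$r(x_0+\Delta n)=r(x_0)-An+o(1).$$

The chain rule gives $T^{-1}A=D\Phi(x)$. The character indexed by $\xi\in\mathbb Z^m$ therefore takes the value $\exp(2\pi i\,n\cdot\nabla(\xi\cdot\Phi)(x))$ at $An$. For almost every $x$, nonresonance makes its average over $n$ tend to zero for every $\xi\ne0$.

By Weyl's criterion, the points $r(x_0)-An$ equidistribute as $M\to\infty$, uniformly in $r(x_0)$. On the torus, $\psi$ is continuous except on the image of the cube's boundary, which is a closed null set. Bounding $\psi$ above and below by continuous functions with nearly equal integrals absorbs the $o(1)$ term and proves the lemma. ∎

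Averaging over tiles and using dominated convergence gives, for continuous $\chi$ of compact support,
$$\mathbb E\big[\chi(X)\psi(r(X_\Delta))\big]\to\mathbb E\chi(X)\int\psi. \tag{11}$$
If $p$ has all moments, truncation extends (11) to continuous $\chi$ of polynomial growth.

### C.2 The cost of rounding

*Proof of Theorem 5(i).* Let $P_\Delta$ and $Q_\Delta$ be the data and model mass functions, and put $\sigma_\Delta=\ln(Q_\Delta/P_\Delta)$. Both mass functions sum to one, so
$$\mathcal K_\Delta=\sum_xP_\Delta(x)\,\omega(\sigma_\Delta(x)),\qquad\omega(s)=e^s-1-s\ge0. \tag{12}$$
Locally uniformly, $\sigma_\Delta\to\ln(p_\theta/p)$. If $p\ne p_\theta$, the redundancy stays bounded away from zero and the first inequality is immediate.

Suppose $p=p_\theta$. Volume preservation gives $p_{k-1}(z)=p_k(z+t_k(z))$. Apply this identity at $\theta_\Delta$ and telescope along the rounded trajectory. Averaging a density over a centered cell has no first-order effect, so locally uniformly
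$$\sigma_\Delta(x)=\ln\frac{p_{\theta_\Delta}(x)}{p(x)}+\Delta\,a(x)\cdot r(x)+o(\Delta), \tag{13}$$
where $a_k(x)=\nabla_{b_k}\ln p_k(z^k)$ is evaluated at $\theta$. Note that $\mathbb E|a(X)|^2=J(\theta)$.

The gradient of the first term in (13) tends to zero locally uniformly. For fixed $M$, that term is thus constant on a tile up to $o(\Delta)$. For any numbers $v_n=O(\Delta)$ indexed by the tile,
$$\min_s\operatorname{avg}\omega(s+v_n)=\ln\operatorname{avg}e^{v_n}-\operatorname{avg}v_n=\tfrac12\operatorname{Var}(v_n)+o(\Delta^2).$$
The masses $P_\Delta$ on a tile agree up to a factor $1+o(1)$. By Lemma 6, the variance of $a(x)\cdot r$ on the tile approaches $|a(x)|^2/12$. Applying Fatou's lemma to (12), first as $\Delta\to0$ and then as $M\to\infty$, proves the first inequality.

For the second, we use Stam's inequality: a density on $\mathbb R$ with entropy $H$ has Fisher information at least $2\pi e\cdot e^{-2H}$. Consider the first update of a coordinate $Y$ in a sweep, and let $W$ be the other coordinates. The layer leaves the Fisher information in the direction of $Y$ unchanged. By Stam's and Jensen's inequalities, this update contributes at least $2\pi e\cdot e^{-2H(Y\mid W)}$ to $J$.

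By (5) and volume preservation, these $d$ conditional entropies sum to at most $H(p_\theta)$. Convexity shows that each sweep contributes at least $2\pi e\,d\,e^{-2H(p_\theta)/d}$. ∎

### C.3 Straight-through training

*Proof of Theorem 5(ii).* The continuous flow is bi-Lipschitz, so $p=p_\theta$ has all moments.

The gradient of the logarithm of a cell average of $q$, in either $z$ or $\theta$, is a weighted cell average of the corresponding gradient of $\ln q$. The weights are $1+O(\Delta)$, since $\ln q$ is Lipschitz. By symmetry of the cell, replacing this average with its value at the center causes an error of at most $\Delta^2$ times a polynomial in $|z|$.

Make this replacement. Then expand the straight-through gradient in the input error $X_\Delta-X$ and the layer errors $\Delta r$. Locally uniformly in $\theta'$,
$$g_\Delta(\theta')=\nabla\mathcal K(\theta')+\Delta\,\mathbb E\Big[C_0(X;\theta')\frac{X_\Delta-X}\Delta+C_1(X;\theta')\,r(X_\Delta)\Big]+O(\Delta^2), \tag{14}$$
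where the matrices $C_0,C_1$ are continuous and have polynomial growth in $X$.

Set $\theta'=\theta_\Delta$. The first term in the expectation tends to zero by the Riemann–Lebesgue lemma, since $(X_\Delta-X)/\Delta$ is a bounded periodic function of $X/\Delta$ with mean zero. The second tends to zero by (11). ∎

*Proof of Theorem 5(iii).* Fix $\varepsilon>0$. Since (ii) holds along every sequence converging to $\theta$, there is a ball $B$ around $\theta$ on which $|g_\Delta-\nabla\mathcal K|\le\varepsilon\Delta$ for all small $\Delta$. Shrink $B$ so that its radius is at most $\varepsilon$ and the contraction hypothesis holds there. On $B$ we also have $|\nabla\mathcal K(\theta')|\le C\operatorname{dist}(\theta',\Theta^*)$.

By (14), any fixed number of straight-through steps converges to the corresponding exact steps. Given $\delta>0$, there is thus a fixed step $j_0$ at which the iterate lies within $\delta$ of $\theta$ for all small $\Delta$. While the later iterates stay in $B$, their distances $d_j$ to $\Theta^*$ satisfy
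$$d_{j+1}\le\rho\,d_j+\eta\varepsilon\Delta .$$
Their total displacement is $O(\delta+\Delta\ln^2\Delta)$, so they do stay in $B$ when $\delta$ and $\Delta$ are small. The final distance is at most $o(\Delta)+\eta\varepsilon\Delta/(1-\rho)$. As $\varepsilon$ was arbitrary, $\theta_\Delta\to\theta$ and $\operatorname{dist}(\theta_\Delta,\Theta^*)=o(\Delta)$.

The first term in (13) is now $o(\Delta)$ locally uniformly. The growth assumptions also give $|\sigma_\Delta(x)|\le C\Delta(1+|x|)^C$ everywhere. We have
$$P_\Delta\,\omega(\sigma_\Delta)\le\tfrac12(P_\Delta+Q_\Delta)\sigma_\Delta^2 .$$
Both mass functions have uniformly bounded moments; for $Q_\Delta$ this follows from $|x|\le C(1+|y^L|)$. The contribution of large $|x|$ to $\mathcal K_\Delta/\Delta^2$ is therefore uniformly small. On bounded sets, (11)–(13) apply and give
$$\frac{\mathcal K_\Delta(\theta_\Delta)}{\Delta^2}\to\frac12\cdot\frac{\mathbb E|a(X)|^2}{12}=\frac{J(\theta)}{24}. \qquad ∎$$
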